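# ON ESTIMATING THE DIFFUSION COEFFICIENT: OPTIMAL RANDOM RATES FOR EVERY SMOOTHNESS AND EVERY CONFIDENCE LEVEL

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – A scalar diffusion is observed at times $i/n$, $i=0,\dots,n$. Its diffusion coefficient has smoothness $s$ and is suspected to lie in a smaller set $\Sigma_0$. Hoffmann (2001) found the optimal random normalizing factor, in Lepski's sense, for Lipschitz coefficients, a parametric $\Sigma_0$ and a prescribed level $\alpha$ that is at most polynomially small. We solve the problem for every $s>0$, discontinuous coefficients included. The optimal random rate is
$$\min\Big\{n^{-s/(2s+1)},\ \big(\sqrt{\log(e/\alpha)}/n\big)^{2s/(4s+1)}\Big\},$$
and one procedure, which does not depend on $\alpha$, attains it at all levels simultaneously. The set $\Sigma_0$ may be infinite-dimensional. The formula remains valid for $s<3/4$, although it then requires resolving the coefficient on a scale much smaller than one observed increment.

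We deduce optimal adaptive confidence balls and the minimax separation rate for goodness-of-fit testing.

AMS classification: 62G05; 62G15; 62M05

## 1. Introduction

Suppose that the diffusion coefficient of a discretely observed diffusion belongs to a smoothness class $\Sigma$, and that a simpler model $\Sigma_0\subset\Sigma$ is plausible. One would like to report an estimator together with an observable error bound. The bound should be valid on all of $\Sigma$, and as small as possible when the simpler model is true. Earlier work on this question falls into three groups.

(1) Lepski [22] formalized it through *random normalizing factors* (r.n.f.) in Gaussian white noise; see also Hoffmann and Lepski [19]. The related theory of adaptive $L^2$ confidence balls is well developed for independent observations (Baraud [6], Cai and Low [11], Robins and van der Vaart [25], Bull and Nickl [10], and recently Aronow and Lopatto [2]). It is governed by Ingster's testing rate $n^{-2s/(4s+1)}$ [20].

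(2) For a diffusion observed on a fixed time interval, the closest result is Theorem 1 of Hoffmann [18]. There $\Sigma$ is a Lipschitz class, $\Sigma_0$ is parametric, and $n^{-a}\le\alpha_n<2^{-4}$ for some $a>0$. The optimal random rate is $(\sqrt{\log\alpha_n^{-1}}/n)^{2/5}$. The procedure is tuned to $\alpha_n$ and regresses squared increments on the state, as in Florens-Zmirou [16].

(3) Goodness-of-fit tests for volatility have been studied against other alternatives. Dette and Podolskij [13] detect a fixed direction at rate $n^{-1/2}$. Bull [9] detects semimartingale deviations in supremum norm at rate $n^{-1/4}$, up to logarithms. Brutsche and Riepl [7] obtain optimal supremum-norm tests for every Hölder exponent, but for a volatility that is a deterministic function of time.

We extend the theorem of [18] in three ways. The smoothness is any $s>0$. A single r.n.f. is optimal at all levels, however small. The submodel may be nonparametric.

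The main difficulty is low smoothness. At a fixed level, the rate $n^{-2s/(4s+1)}$ corresponds to the spatial resolution $n^{-2/(4s+1)}$. For $s<3/4$ this is smaller than the size $n^{-1/2}$ of an increment. The usual bias bound $n^{-s/2}$ for the regression of squared increments then exceeds the target rate. For $s<1/4$, most intervals of the required length contain no observation at all.

We therefore extract the fine structure from the *positions* of the observations, whose intensity per unit of local time is $1/\sigma^2$. The increments serve only to measure local time. This gives two empirical measures that obey a Poisson-type exponential inequality, with no smoothness assumption (Proposition 2). The lower bound rests on a perturbation estimate for transition densities around an arbitrary measurable coefficient (Lemma 4).

Several ingredients are borrowed. Occupation times and discrete Tanaka-type quantities are used for volatility estimation by Lejay and Pigato [21], for a two-valued coefficient, and by Chorowski [12]. Estimating a squared distance by a quadratic or cross-product statistic is standard [25, 2]. We also use the classical martingale approximation by a Poisson equation, and the method of mixtures [23]. Bounding a mixture through the chain rule for relative entropy comes from interactive testing (Bubeck, Chen and Li [8]; Acharya et al. [1]).

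### 1.1. Statistical setting

The data are $X_{i/n}$, $0\le i\le n$, where
$$dX_t=b(t,X_t)\,dt+\sigma(X_t)\,dW_t,\qquad X_0=x_0. \tag{1.1}$$
Let $\mathcal G_i$ be the $\sigma$-field generated by $X_0,\dots,X_{i/n}$. The drift is Borel, with $|b(t,x)|\le b_*(1+|x|)$. Our procedures do not use $b$, and our lower bounds hold even if it is known.

Write $a=\sigma^2$. Fix $c>1$, and let $\Sigma_c$ be the set of Borel functions $\mathbf R\to[c^{-1},c]$. For $a\in\Sigma_c$, time change and Girsanov's theorem give a weak solution of (1.1), unique in law. Its law is $P_a$. We write $\tilde P_a$ for the law when $b=0$.

Let $\Delta_yf=f(\cdot+y)-f$. For $s,L>0$ and $2\le p\le\infty$, put
$$\Sigma=\Sigma(s,p,L)=\big\{a\in\Sigma_c:\ \|\Delta_y^{\lceil s\rceil}a\|_{L^p(\mathbf R)}\le L|y|^s\ \text{ for all }y\big\}.$$
The Lipschitz class of [18] is $\Sigma(1,\infty,L)$. For $s\le1/p$, the class contains functions with jumps.

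Fix a compact interval $I$ of positive length, and let $\|\cdot\|_I$ be the norm of $L^2(I)$. As in [18], we fix $\nu>0$ and condition on the event that all parts of $I$ are visited often enough:
$$D=\Big\{\inf_{x\in I}\frac1{2n^{2/3}}\sum_{i=1}^n1_{\{|X_{(i-1)/n}-x|\le n^{-1/3}\}}\ge\nu\Big\},\qquad P_a^{n,\nu}=P_a(\,\cdot\mid D).$$

### 1.2. Statement of the problem and objectives

Set
$$\varphi_n=n^{-s/(2s+1)},\qquad \varphi_{n,\alpha}=\varphi_n\wedge\Big(\frac{\sqrt{\log(e/\alpha)}}n\Big)^{2s/(4s+1)}.$$
An r.n.f. is a $\mathcal G_n$-measurable variable $\rho$ with values in $(0,\varphi_n]$. The risk of an estimator $T$ normalized by $\rho$ is
$$\mathbf R_n(T,\rho)=\sup_{a\in\Sigma}E_a^{n,\nu}\big\{\rho^{-2}\|T-a\|_I^2\big\}.$$
If this risk is bounded, balls centred at $T$ with radius proportional to $\rho$ are confidence sets, uniformly over $\Sigma$. The next two definitions are those of [22, 18]. They refer to a fixed nonempty set $\Sigma_0\subset\Sigma$.

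DEFINITION 1. – The characteristic of $\rho$ at level $\alpha$ is
$$\chi_{n,\alpha}(\rho)=\inf\Big\{t>0:\ \inf_{a\in\Sigma_0}P_a^{n,\nu}(\rho\le t)\ge1-\alpha\Big\}.$$

DEFINITION 2. – A sequence $\rho_n^*$ of r.n.f. is optimal at levels $(\alpha_n)$ if

(i) $\limsup_n\mathbf R_n(T_n^*,\rho_n^*)<\infty$ for some estimators $T_n^*$;

(ii) $\inf_T\mathbf R_n(T,\rho_n)\to\infty$ whenever $\chi_{n,\alpha_n}(\rho_n)/\chi_{n,\alpha_n}(\rho_n^*)\to0$.

We look for one sequence $\rho_n^*$ that is optimal for every $(\alpha_n)$ bounded away from 1.

### 1.3. Organization of the paper

Section 2 constructs the two empirical measures. Section 3 defines $\rho_n^*$, states the main theorem and gives its consequences. Section 4 contains the proofs, except that of Lemma 4, which is in Appendix A.

## 2. Preliminary results

### 2.1. The conditioning event

We need the conditioning to be nondegenerate, as is implicit in [18].

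**Assumption A.** – $\liminf_n\inf_{a\in\Sigma}P_a(D)>0$.

PROPOSITION 1. – *There is $\nu_0=\nu_0(c,I,x_0)>0$ such that Assumption A holds for every $\nu\le\nu_0$.*

### 2.2. Nonparametric estimation of the speed measure

Put $m=1/a$. If each point of $I$ could be observed continuously until its local time reached a common value, the resulting occupation measure would be proportional to $m(x)\,dx$. We build a discrete version of this scheme.

Rescale by $Y_t=\sqrt n\,X_{t/n}$, so that the data are $Y_0,\dots,Y_n$. By repeated bisection, divide $\sqrt n\,I$ into equal *cells* $S_k$ whose length lies in $(1/2,1]$. Let
$$\beta_n=n^{1/3}\wedge n^{1/(2s+1)},$$
and also divide $\sqrt n\,I$ into $2^{\lfloor\log_2\beta_n\rfloor}$ equal *blocks*. For large $n$, each block is a union of cells.

Write $[x,y]$ for the segment with endpoints $x$ and $y$, in either order. For an interval $J$, define
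$$\lambda_J(x,y)=\frac2{|J|}\int_{J\cap[x,y]}|y-z|\,dz,\qquad \Lambda_J(i)=\sum_{l=1}^i\lambda_J(Y_{l-1},Y_l).$$
If $\Psi_J''=2\cdot1_J/|J|$, then
$$\lambda_J(x,y)=\Psi_J(y)-\Psi_J(x)-\Psi_J'(x)(y-x). \tag{2.1}$$
Thus $\Lambda_J$ is a discrete Tanaka approximation of the mean local time on $J$. We abbreviate $\lambda_{S_k}$ and $\Lambda_{S_k}$ to $\lambda_k$ and $\Lambda_k$.

Put $\ell=\nu\sqrt n/(50c)$ and $N=\ell\sqrt n$. A *pass* in the cell $S_k$, started at time $\tau$, is the following sequence of weights. Set $\theta_{k,i}=0$ for $i\le\tau$ and $R_{k,\tau}=\ell$. For $\tau<i\le n$, set
$$\theta_{k,i}=\big(1\wedge n^{-1/4}R_{k,i-1}\big)1_{\{R_{k,i-1}>1\}},\qquad R_{k,i}=R_{k,i-1}-\theta_{k,i}\lambda_k(Y_{i-1},Y_i).$$
Here $R_{k,i}$ is the local time still to be collected. The pass *ends* when $R_{k,i}\le1$. The weights decrease near the end so that a large increment does not cause an overshoot.

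We make two passes in each cell. The first starts at time 0. In a block $B$, the second passes all start at the first time $\tau_B$ at which every first pass in $B$ has ended; if there is no such time, $\tau_B=n$. For $\iota=1,2$, let
$$\hat\mu^{(\iota)}(\phi)=\frac1N\sum_k\sum_{i=1}^n\theta^{(\iota)}_{k,i}\,1_{S_k}(Y_i)\,\phi(X_{i/n}).$$
Let $F\in\mathcal G_n$ be the event that $0\le R_{k,n}\le1$ for both passes in every cell.

PROPOSITION 2. – *There are $C,\epsilon_0>0$ such that the following holds for large $n$ and all $a\in\Sigma_c$.*

(i) *$\tilde P_a(D\setminus F)\le Ce^{-\beta_n/C}$.*

(ii) *Let $\phi:I\to[-\epsilon_0,\epsilon_0]$. If $\iota=1$, assume that $\phi$ is deterministic. If $\iota=2$, it may be random, provided that its restriction to $B/\sqrt n$ is $\mathcal G_{\tau_B}$-measurable for each block $B$. Then*
$$\tilde E_a\Big[1_F\exp\Big\{N\Big(\hat\mu^{(\iota)}(\phi)-\int_I\phi m\Big)-Cn\|\phi\|_I^2\Big\}\Big]\le C. \tag{2.2}$$

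Neither $a$ nor $\phi$ is assumed to be smooth in (2.2).

## 3. Main result

For $\mathcal S\subset\Sigma$, let $\mathcal N(\mathcal S,\varepsilon)$ be the least size of an $\varepsilon$-net of $\mathcal S$ for $\|\cdot\|_I$, with points in $\mathcal S$. Define
$$\varepsilon_n(\mathcal S)=\min\big\{\varepsilon=2^kn^{-1/2},\ k=0,1,\dots:\ \log\mathcal N(\mathcal S,\varepsilon)\le n\varepsilon^2\big\}.$$

**Assumption B.** –

(1) There are $a_0\in\Sigma_0$ and $\tilde L<L$ such that $a_0\in\Sigma(s,p,\tilde L)$. Moreover, $a_0$ is bounded away from $c^{-1}$ and $c$ on some nondegenerate interval $I_0\subset I$.

(2) $\log\mathcal N(\Sigma_0,\varepsilon)=O(\varepsilon^{-1/(2s)})$ as $\varepsilon\to0$.

Condition B1 is the interior point condition B4 of [18]. We have made the clause on $I_0$ explicit; the lower bound in [18] is proved for $a_0\equiv1$, where it is automatic. The parametric families of [18] have entropy $O(\log\varepsilon^{-1})$, so they satisfy B2.

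### 3.1. Construction of $\rho_n^*$ and main result

Let $\mathcal J_n=\{j\in\mathbf N:\ n^{1/(2s+1)}\le2^j\le n^{2/(4s+1)}\}$. For $j\in\mathcal J_n$, divide $I$ into $2^j$ equal intervals. Let $\mathcal B_j$ be the orthonormal system formed by the Legendre polynomials of degree at most $\lfloor s\rfloor$ on these intervals. Put
$$\omega_j=n2^{-j(2s+1)}\le1,\qquad H_j=2c\,|I|^{1/2}2^{-j/2}/\omega_j,$$
and write $[x]_H=(-H)\vee(x\wedge H)$. For $f\in\Sigma$, we estimate $\|m-1/f\|_I^2$ by
$$\hat d_j(f)=\sum_{\psi\in\mathcal B_j}\Big([\hat\mu^{(1)}(\psi)]_{H_j}-\int_I\frac\psi f\Big)\Big(\hat\mu^{(2)}(\psi)-\int_I\frac\psi f\Big).$$

Let $\mathcal F$ be a finite family of elements of $\Sigma$, with penalties $\mathrm{pen}(f)\ge0$ such that $\sum_{f\in\mathcal F}e^{-n\,\mathrm{pen}(f)}\le2$. Define
$$\hat\rho^2=\min_{j\in\mathcal J_n,\ f\in\mathcal F}\big\{\hat d_j(f)_++2^{-2js}+\mathrm{pen}(f)\big\}, \tag{3.1}$$
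and let $\hat f$ be the first element of $\mathcal F$ at which the minimum is attained.

PROPOSITION 3. – *Under Assumption A there is $C$, independent of $\mathcal F$ and of the penalties, such that for large $n$, all $a\in\Sigma$, all $t\ge1$ and all $1\le u\le n^{1/(2s+1)}$,*
$$P_a^{n,\nu}\big(F;\ \|\hat f-a\|_I^2>Ct\hat\rho^2\big)\le e^{-t}, \tag{3.2}$$
$$P_a^{n,\nu}\Big(F;\ \hat\rho^2>C\min_{f\in\mathcal F}\big\{\|f-a\|_I^2+\mathrm{pen}(f)\big\}+Ct\,(u/n^2)^{2s/(4s+1)}\Big)\le e^{-tu}. \tag{3.3}$$

We take for $\mathcal F$ the disjoint union of two families. The first is a minimal $\varepsilon_n(\Sigma_0)$-net $\mathcal F_0$ of $\Sigma_0$, with penalty $\varepsilon_n(\Sigma_0)^2$. The second is a minimal $\varepsilon_n(\Sigma)$-net of $\Sigma$, with penalty $\varepsilon_n(\Sigma)^2$. Set
$$(T_n^*,\rho_n^*)=\begin{cases}(\hat f,\ \hat\rho\wedge\varphi_n)&\text{on }F,\\ (1,\ n^{-1/2})&\text{on }F^c.\end{cases}$$
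No confidence level enters this definition.

THEOREM 1. – *Let $s>0$, $2\le p\le\infty$ and $\bar\alpha\in(0,1)$, and suppose that Assumption A holds. There is $C$ such that the following statements hold for all large $n$.*

(i) *For every $q\ge1$, there is $C_q$ independent of $n$ such that*
$$\sup_{a\in\Sigma}E_a^{n,\nu}\big\{(\|T_n^*-a\|_I/\rho_n^*)^q\big\}\le C_q.$$

(ii) *For every $\alpha\in(0,1)$,*
$$\chi_{n,\alpha}(\rho_n^*)\le C\big(\varphi_{n,\alpha}\vee\varepsilon_n(\Sigma_0)\big).$$

(iii) *Under B1, for every $\alpha\in(0,\bar\alpha]$, every estimator $T$ and every r.n.f. $\rho$,*
$$\mathbf R_n(T,\rho)\ge C^{-1}\big(\varphi_{n,\alpha}/\chi_{n,\alpha}(\rho)\big)^2.$$

*In particular, under Assumptions A and B, $\chi_{n,\alpha}(\rho_n^*)\asymp\varphi_{n,\alpha}$ uniformly in $\alpha\in(0,\bar\alpha]$, and $\rho_n^*$ is optimal at every sequence of levels in $(0,\bar\alpha]$.*

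*Remark 1.* – The setting of [18] is the case $s=1$, $p=\infty$, with $\Sigma_0$ parametric and $\log\alpha_n^{-1}=O(\log n)$. Theorem 1 also shows where the gain stops: under A and B, a random rate $o(\varphi_n)$ is attainable if and only if $\log\alpha_n^{-1}=o(n^{1/(2s+1)})$.

*Remark 2.* – The small value of $\rho_n^*$ on $F^c$ is a convention, admissible because this event has conditional probability $O(e^{-\beta_n/C})$. One may prefer the cautious value $\varphi_n$ there. The same proof then gives (i), and gives (ii) for $\log(e/\alpha)\le\beta_n/C$. If $s\ge1$, (ii) still holds for all $\alpha$, since $\varphi_{n,\alpha}\asymp\varphi_n$ in the remaining range.

*Remark 3.* – The theorem concerns rates. We do not optimize the constants or the cost of the search in (3.1).

### 3.2. Discussion

#### 3.2.1. Links to adaptive confidence sets

The term $\varepsilon_n(\Sigma_0)$ in Theorem 1 is also sharp when the submodel is a smoother class.

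THEOREM 2. – *Suppose that Assumption A holds. Let $\Sigma_0=\Sigma\cap\Sigma(s',p',L')$, with $s'>s$, $2\le p'\le\infty$ and $L'>0$. Then, uniformly in $\alpha\in(0,\bar\alpha]$,*
$$\chi_{n,\alpha}(\rho_n^*)\asymp\varphi_{n,\alpha}\vee n^{-s'/(2s'+1)},$$
*and $\rho_n^*$ is optimal at every sequence of levels in $(0,\bar\alpha]$.*

At a fixed level, the radius therefore adapts fully to the smoothness $s'$ exactly when $s'\le2s$. This is the range known for independent observations [11, 25, 10].

#### 3.2.2. Links to testing

For $r>0$, let $\mathcal W(r)=\{a\in\Sigma:\ \inf_{f\in\Sigma_0}\|a-f\|_I\ge r\}$. Error probabilities below are computed under $P_a^{n,\nu}$.

THEOREM 3. – *Suppose that Assumptions A and B hold, and fix $\beta,\bar\alpha\in(0,1)$. There are $C_\beta,c_0,\beta_0>0$ such that the following holds for large $n$ and all $\alpha\le\bar\alpha$ with $\log(e/\alpha)\le n^{1/(2s+1)}$.*

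(i) *Some test of $\Sigma_0$ has level $\alpha$ and type II error at most $\beta$ on $\mathcal W(C_\beta\varphi_{n,\alpha})$.*

(ii) *Every test of $\Sigma_0$ with level $\alpha$ has type II error at least $\beta_0$ at some point of $\mathcal W(c_0\varphi_{n,\alpha})$.*

## 4. Proofs

### 4.1. Notation and preliminaries

Throughout, $n$ is large. The letter $C$ denotes constants that depend only on the fixed quantities of the problem, and never on $n$, $\alpha$ or $a$. The centred normal density of variance $t$ is $\gamma_t$.

#### 4.1.1. Standard facts

(a) *Approximation.* Let $\Pi_j$ be the orthogonal projection onto the span of $\mathcal B_j$. We have $\|\sum_{\psi\in\mathcal B_j}x_\psi\psi\|_\infty\le C2^{j/2}\max|x_\psi|$, and hence $\|\Pi_jg\|_\infty\le C\|g\|_\infty$.

After multiplication by a smooth cutoff equal to 1 on $I$, the class $\Sigma$ is bounded in $B^s_{2,\infty}\cap L^\infty$. Composition with a smooth function vanishing at 0 preserves the bounded sets of this space [5, Theorem 2.87]. So $\{1/a:a\in\Sigma\}$ is bounded in $B^s_{2,\infty}(I)$. Bounded sets of $B^s_{2,\infty}(I)$ are approximated by $\Pi_j$ at rate $2^{-js}$ [14] and have $L^2$ entropy $O(\varepsilon^{-1/s})$ [15]. Therefore
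$$\sup_{a\in\Sigma}\|1/a-\Pi_j(1/a)\|_I\le C2^{-js},\qquad \varepsilon_n(\Sigma)\le C\varphi_n. \tag{4.1}$$

(b) *The rescaled process.* Under $\tilde P_a$, the process $Y$ solves $dY=m(Y/\sqrt n)^{-1/2}dW$. In statements about $Y$, we write $m$ for the rescaled function $m(\cdot/\sqrt n)$, which is again in $\Sigma_c$. The increments $Y_i-Y_{i-1}$ are conditionally centred and sub-Gaussian, with variance factor $c$.

The semigroup of $Y$ is $P_t=e^{-tA}$, where $A=-(2m)^{-1}\partial^2$ is self-adjoint and nonnegative on $L^2(m\,dx)$. Its transition density is $p_t(x,y)=q_t(x,y)m(y)$, with $q_t$ symmetric and continuous. In the coordinate $\int_0^xm$, the generator takes the divergence form $\frac12\partial(m\,\partial)$. Aronson's theorem [3] thus gives, uniformly in $m\in\Sigma_c$,
$$C^{-1}\gamma_{t/K}(x-y)\le q_t(x,y)\le C\gamma_{Kt}(x-y) \tag{4.2}$$
for a constant $K\ge1$, which we may enlarge.

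If $f'$ is bounded and Lipschitz, the Itô–Tanaka formula [24, Chapter VI] gives
$$E_x[f(Y_1)-f(x)]=\int_0^1P_t\Big(\frac{f''}{2m}\Big)(x)\,dt. \tag{4.3}$$

#### 4.1.2. Technical lemmas

LEMMA 1. – *There is $\kappa>0$ such that, for all $a\in\Sigma_c$ and all events $E$,*
$$P_a(E)\le C\tilde P_a(E)^\kappa,\qquad \tilde P_a(E)\le CP_a(E)^\kappa.$$

*Proof.* – Under either law, Gronwall's lemma bounds $\sup_{t\le1}|X_t|$ by $C(1+\sup_{t\le1}|M_t|)$, where $M$ is a continuous martingale with bracket at most $c$. Hence $\Xi=\int_0^1b(t,X_t)^2/a(X_t)\,dt$ has a uniformly bounded exponential moment of some positive order.

Let $Q,Q'$ be the two laws, in either order, and let $Z=dQ/dQ'$. Under $Q$, $\log Z-\Xi/2$ is the terminal value of a continuous martingale with bracket $\Xi$. For small $\eta>0$, the Cauchy–Schwarz inequality gives
$$E_{Q'}Z^{1+\eta}=E_QZ^\eta\le\big(E_Qe^{(2\eta^2+\eta)\Xi}\big)^{1/2}\le C.$$
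Hölder's inequality concludes the proof. □

For $\lambda\in\mathbf C\setminus(-\infty,0]$, let $G_\lambda(\cdot,y)$ be the $H^1$ solution of $-\frac12f''+\lambda mf=\delta_y$. Then $G_\lambda$ is the symmetric kernel of $(\lambda+A)^{-1}$ with respect to $m\,dx$. Estimates of the following type are classical; see [4].

LEMMA 2. – *There is $\eta_0>0$ such that, for $m\in\Sigma_c$, $|\arg\lambda|\le3\pi/4$ and $x\ne y$,*
$$|\lambda|^{1/2}|G_\lambda(x,y)|+|\partial_xG_\lambda(x,y)|\le Ce^{-\eta_0|\lambda|^{1/2}|x-y|}.$$

*Proof.* – By scaling, assume that $|\lambda|=1$. Let $f=G_\lambda(\cdot,y)$, $r=|\cdot-y|\wedge R$ and $v=e^{\eta_0r}f$. Testing the equation against $e^{2\eta_0r}\bar f$ gives
$$\tfrac12\int(v'-\eta_0r'v)\overline{(v'+\eta_0r'v)}+\lambda\int m|v|^2=\overline{v(y)}.$$
Multiply by $e^{-\mathrm i\arg(\lambda)/2}$ and take real parts. For small $\eta_0$, this yields $\|v\|_{H^1}^2\le C|v(y)|\le C\|v\|_{H^1}$, so $\|v\|_\infty\le C$. Let $R\to\infty$. For the derivative, integrate $f''=2\lambda mf$ from infinity on each side of $y$. □

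Let $\Gamma_R$ be the contour formed by the arc $\{|\lambda|=R,\ |\arg\lambda|\le3\pi/4\}$ and the half-lines $\{|\lambda|\ge R,\ \arg\lambda=\pm3\pi/4\}$, oriented upwards. Let $y_k$ be the midpoint of $S_k$, and put
$$w_k(x)=e^{-\eta_0|x-y_k|},\qquad \bar w_k(x,y)=\max_{[x,y]}w_k.$$

LEMMA 3. – *Let $m\in\Sigma_c$.*

(i) *For each bounded $\phi$ vanishing outside $S_k$, there is a function $U$, linear in $\phi$, such that for all $x,y$,*
$$E_x\Big[\phi(Y_1)-\lambda_k(x,Y_1)\int\phi m+U(Y_1)-U(x)\Big]=0,\qquad |U(y)-U(x)|\le C\|\phi\|_2\,\bar w_k(x,y).$$

(ii) *There are a constant $C_0$ and a function $V_k$ such that for all $x,y$,*
$$E_x\big[C_0\lambda_k(x,Y_1)+V_k(Y_1)-V_k(x)\big]\ge w_k(x),\qquad |V_k(y)-V_k(x)|\le C\bar w_k(x,y).$$

*Proof.* – Put $e_k=1_{S_k}/|S_k|$. By (2.1) and (4.3),
$$E_x\lambda_k(x,Y_1)=\int_0^1P_t(e_k/m)(x)\,dt. \tag{4.4}$$

(i) The function $\Phi(z)=(e^z-1)^{-1}-z^{-1}$ is analytic near $\{|z|\le1\}\cup\{|\arg z|\le\pi/4\}$, and it is $O(1/|z|)$ at infinity in this set. Hence
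$$U_1:=\Phi(A)\phi=\frac1{2\pi\mathrm i}\int_{\Gamma_1}\Phi(-\lambda)(\lambda+A)^{-1}\phi\,d\lambda.$$
By Lemma 2, the kernel of the integrand is at most $C|\lambda|^{-3/2}e^{-\eta_0|x-y|}$ in modulus. So $U_1$ is continuous and $|U_1|\le C\|\phi\|_2w_k$. The identity $(1-e^{-z})\Phi(z)=e^{-z}-\int_0^1e^{-tz}dt$ gives
$$E_x[\phi(Y_1)+U_1(Y_1)-U_1(x)]=\int_0^1P_t\phi(x)\,dt.$$
This holds first in $L^2$, and then everywhere by continuity.

Next, define $U_2$ by $U_2''=2(e_k\int\phi m-\phi m)$, with $U_2=0$ to the left of $S_k$. Since $U_2''$ has integral zero, $|U_2'|\le C\|\phi\|_21_{S_k}$. By (4.3) and (4.4), $U=U_1+U_2$ has the required properties.

(ii) Let $V''=2(w_k-e_k\int w_k)$, with $V'(-\infty)=0$. Then $|V'|\le Cw_k$, which implies $|V(y)-V(x)|\le C\bar w_k(x,y)$. By (4.3) and (4.4),
$$E_x\Big[\lambda_k(x,Y_1)\int w_k+V(Y_1)-V(x)\Big]=\int_0^1P_t(w_k/m)(x)\,dt\ge c^{-1}e^{-\eta_0\sqrt c}\,w_k(x).$$
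The last step uses $w_k(Y_t)\ge w_k(x)e^{-\eta_0|Y_t-x|}$ and Jensen's inequality. Multiply by a constant to conclude. □

In the next lemma, $p^m$ and $q^m$ are the kernels at time 1 associated with $m$. We put $\gamma=\gamma_K$ and, for a kernel $f$,
$$\|f\|_{m,x}^2=\int\frac{f(x,y)^2}{p^m(x,y)}\,dy.$$

LEMMA 4. – *For $m\in\Sigma_c$ there is a kernel $\dot p^m[g]$, linear in the bounded Borel function $g$, with the following properties. The constants $C$ and $\epsilon_1>0$ are uniform in $m$ and $x$.*

(i) *$\|\dot p^m[g]\|_{m,x}^2\le C(g^2*\gamma)(x)$. If $m+g\in\Sigma_c$, then also*
$$\int\big(\sqrt{p^{m+g}}-\sqrt{p^m}\big)^2(x,y)\,dy\le C(g^2*\gamma)(x).$$

(ii) *If $m+g\in\Sigma_c$ and $\|g\|_\infty\le\epsilon_1$, then $\|p^{m+g}-p^m-\dot p^m[g]\|_{m,x}\le C\|g\|_\infty^2$.*

(iii) *If in addition $g=\Psi'$ with $\Psi$ compactly supported, then $\|q^{m+g}-q^m\|_{m,x}\le C\|\Psi\|_\infty$.*

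The proof is in Appendix A.

### 4.2. Proof of Proposition 1

By Lemma 1, we may work under $\tilde P_a$. Then $X_t=W'_{\langle X\rangle_t}$, where $W'$ is a Brownian motion started at $x_0$, and $\langle X\rangle_1\ge1/c$. Brownian local time is continuous, and positive in the interior of the range of the path. So there is $\nu_1>0$ such that, with a positive probability independent of $a$, the local time of $W'$ at time $1/c$ exceeds $\nu_1$ on the 1-neighbourhood of $I$.

On this event, for every $x\in I$, the process $X$ spends time at least $\nu_1n^{-1/3}/c$ within distance $n^{-1/3}/2$ of $x$. With probability tending to one uniformly in $a$, its oscillation on each sampling interval is at most $n^{-1/3}/2$. When both events occur, at least $\nu_1n^{2/3}/c$ sampling intervals start within distance $n^{-1/3}$ of $x$. Take $\nu_0=\nu_1/(2c)$. □

### 4.3. Proof of Proposition 2

#### 4.3.1. Proof of (i)

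(a) Fix a cell $S_k$. Let $J$ be either its block or the window $[y_k-n^{1/6},y_k+n^{1/6}]$. In both cases, $C^{-1}n^{1/6}\le|J|\le C\sqrt n/\beta_n$. Put $N_J(i)=\#\{0\le l<i:\ Y_l\in J\}$.

Suppose that $Y_{i-1}\in J$. Let $\xi=\pm(Y_i-Y_{i-1})$, where the sign points to the farther endpoint of $J$. Then
$$|J|\,\lambda_J(Y_{i-1},Y_i)\ge\xi':=(\xi_+\wedge|J|/2)^2.$$
Conditionally on $\mathcal G_{i-1}$, $\xi$ is a Brownian motion evaluated at a stopping time with values in $[1/c,c]$. Hence $E\xi_+=E|\xi|/2\ge(2\pi c)^{-1/2}$ and $E\xi^4\le C$. For large $n$, it follows that $E\xi'\ge1/(7c)$. Consequently $Ee^{-\eta\xi'}\le e^{-\eta/(8c)}$ for a small constant $\eta>0$.

Thus $\exp\{\eta(N_J(i)/(8c)-|J|\Lambda_J(i))\}$ is a supermartingale. By the maximal inequality, outside an event of probability $e^{-|J|\ell/C}$,
$$\frac{N_J(i)}{8c|J|}\le\Lambda_J(i)+0.01\,\ell\qquad\text{for all }i\le n. \tag{4.5}$$

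(b) Choose $\Psi$ with $\Psi''=\Psi_{S_k}''-\Psi_J''$ and $|\Psi'|\le2\cdot1_J$. By (2.1),
$$|\Lambda_k(i)-\Lambda_J(i)|\le2|J|+|M_i|,\qquad M_i=\sum_{l\le i}\Psi'(Y_{l-1})(Y_l-Y_{l-1}).$$
For every real $t$, $\exp\{tM_i-2ct^2N_J(i)\}$ is a supermartingale. Take $t=\pm(1600c^2|J|)^{-1}$. Outside an event of probability $2e^{-|t|\ell/100}\le2e^{-\beta_n/C}$, we get
$$|M_i|\le0.01\,\frac{N_J(i)}{8c|J|}+0.01\,\ell\qquad\text{for all }i\le n.$$
Since $|J|=o(\ell)$, this and (4.5) give
$$|\Lambda_k(i)-\Lambda_J(i)|\le0.01\,\Lambda_J(i)+0.03\,\ell\qquad\text{for all }i\le n. \tag{4.6}$$

There are $O(\sqrt n)$ pairs $(k,J)$, and $\lambda_k(x,y)\le2|y-x|$. So, outside an event of probability $Ce^{-\beta_n/C}$, inequalities (4.5) and (4.6) hold for all pairs, and every $\lambda_k(Y_{i-1},Y_i)$ is at most $n^{1/4}$. Assume this from now on. The last bound ensures that $R_{k,i}\ge0$ in every pass.

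(c) A pass has ended by the time $\Lambda_k$ has increased by $2\ell$ from its start. Indeed, as long as $R_{k,i}>1$,
$$\lambda_k(Y_{i-1},Y_i)=\frac{R_{k,i-1}-R_{k,i}}{\theta_{k,i}}\le\int_{R_{k,i}}^{R_{k,i-1}}\frac{dr}{1\wedge n^{-1/4}r},$$
and the integral over $[1,\ell]$ is at most $\ell+n^{1/4}\log n<2\ell$.

On $D$, each window satisfies $N_J(n)/|J|\ge\nu\sqrt n=50c\ell$. By (4.5) and (4.6), $\Lambda_k(n)\ge6\ell$ for every $k$. So all first passes end.

In a block $B$, the last cell $S_{k'}$ to finish has $\Lambda_{k'}(\tau_B-1)<2\ell$. Applying (4.6) twice with $J=B$ gives $\Lambda_k(\tau_B)\le2.2\,\ell+n^{1/4}\le3\ell$ for every cell of $B$. Each $\Lambda_k$ thus increases by at least $3\ell$ after $\tau_B$. All second passes end, and $F$ occurs. □

#### 4.3.2. Proof of (ii)

Drop the index $\iota$. Put $\phi_k(y)=\phi(y/\sqrt n)1_{S_k}(y)$, so that $\|\phi_k\|_2\le\epsilon_0$. Let $\bar\phi_k=\int\phi_km$, in the rescaled variable. Let $U_k$ be the function associated with $\phi_k$ by Lemma 3. With $x=Y_{i-1}$ and $y=Y_i$, define
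$$Z_i=\sum_k\theta_{k,i}\Big\{\phi_k(y)-\bar\phi_k\lambda_k(x,y)+U_k(y)-U_k(x)-C_1\|\phi_k\|_2^2\big[C_0\lambda_k(x,y)+V_k(y)-V_k(x)\big]\Big\}.$$
The constant $C_1$ is chosen below, and we require $C_1\epsilon_0\le1$.

(a) *A supermartingale.* The weight $\theta_{k,i}$ is $\mathcal G_{i-1}$-measurable, and so is $\phi_k$ on $\{\theta_{k,i}>0\}$. By Lemma 3,
$$\tilde E_a[Z_i\mid\mathcal G_{i-1}]\le-C_1\Xi_i,\qquad \Xi_i:=\sum_k\theta_{k,i}\|\phi_k\|_2^2\,w_k(x).$$

Let $d=|y-x|$. We have $\lambda_k\le Cd\,\bar w_k$, $\sum_k\bar w_k\le C(1+d)$ and $\bar w_k\le e^{\eta_0d}w_k(x)$. Hence
$$|Z_i|\le\sum_k\theta_{k,i}|\phi_k(y)|+C(1+d)\sum_k\theta_{k,i}\|\phi_k\|_2\bar w_k\le C\epsilon_0(1+d)^2.$$
The $\phi_k$ have disjoint supports, so the Cauchy–Schwarz inequality gives
$$Z_i^2\le2\sum_k\theta_{k,i}\phi_k(y)^2+C(1+d)^3e^{\eta_0d}\,\Xi_i.$$
These constants do not depend on $C_1$, because $C_1\|\phi_k\|_2\le1$. For small $\epsilon_0$, integration against the upper bound in (4.2) yields
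$$\tilde E_a[Z_i^2e^{|Z_i|}\mid\mathcal G_{i-1}]\le C_2\Xi_i,$$
with $C_2$ independent of $C_1$ and $\epsilon_0$. Take $C_1=C_2$, and decrease $\epsilon_0$ if necessary. Since $e^z\le1+z+z^2e^{|z|}$, we obtain
$$\tilde E_a\exp\sum_{i=1}^nZ_i\le1. \tag{4.7}$$

(b) *Summation.* For $0<t<1$, the set $\{i:\theta_{k,i}>t\}$ is an interval of integers. Telescoping on this interval and integrating in $t$ gives
$$\Big|\sum_i\theta_{k,i}\big(U_k(Y_i)-U_k(Y_{i-1})\big)\Big|\le C\|\phi_k\|_2.$$
The corresponding sum for $V_k$ is bounded by $C$. On $F$, we also have $\ell-1\le\sum_i\theta_{k,i}\lambda_k(Y_{i-1},Y_i)\le\ell$. Therefore, on $F$,
$$\sum_iZ_i\ge N\hat\mu(\phi)-\ell\sum_k\bar\phi_k-C\sum_k\|\phi_k\|_2-C\ell\sum_k\|\phi_k\|_2^2.$$
There are $O(\ell)$ cells, so $\sum_k\|\phi_k\|_2\le\ell\sum_k\|\phi_k\|_2^2+C$. In the original variable, $\ell\sum_k\bar\phi_k=N\int_I\phi m$ and $\ell\sum_k\|\phi_k\|_2^2=N\|\phi\|_I^2$. Since $N\asymp n$, (2.2) follows from (4.7). □

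### 4.4. Proof of Proposition 3 and of Theorem 1: upper bound

Put $u_j=n^22^{-j(4s+1)}$ and $g_f=m-1/f$. As $j$ runs through $\mathcal J_n$, the $u_j$ form a geometric sequence. Its first term is of order $n^{1/(2s+1)}$, and its last term lies in $[1,C]$.

LEMMA 5. – *Let $a\in\Sigma$, $j\in\mathcal J_n$ and $t\ge1$. On $F$, outside an event of $\tilde P_a$-probability at most $Ce^{-tu_j}$, every $f\in\mathcal F$ satisfies*
$$\big|\hat d_j(f)-\|g_f\|_I^2\big|\le\tfrac12\|g_f\|_I^2+C\big(t2^{-2js}+\mathrm{pen}(f)\big).$$

*Proof.* – Drop the index $j$, and put $h=2^{-j}$ and $r=h^s$. Then
$$\omega=nhr^2\le1,\qquad u=\omega^2/h=n\omega r^2.$$
For $\psi\in\mathcal B$, let
$$\zeta_\psi^{(\iota)}=\hat\mu^{(\iota)}(\psi)-\int_I\psi m,\qquad \xi_\psi=[\hat\mu^{(1)}(\psi)]_H-\int_I\psi m.$$
We identify coefficient vectors with functions in the span of $\mathcal B$. Then
$$\hat d(f)=\|\Pi g_f\|_I^2+\langle\zeta^{(1)}+\zeta^{(2)},\Pi g_f\rangle+\langle\xi-\zeta^{(1)},\Pi g_f\rangle+\langle\xi,\zeta^{(2)}\rangle. \tag{4.8}$$
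By (4.1), the first term differs from $\|g_f\|_I^2$ by at most $Cr^2$. Below, $\eta>0$ is a sufficiently small constant.

(a) *The linear terms.* Apply (2.2) with $\phi=\pm\eta\Pi g_f$, and then Markov's inequality. On $F$, outside an event of probability $Ce^{-tu-n\,\mathrm{pen}(f)}$,
$$|\langle\zeta^{(\iota)},\Pi g_f\rangle|\le\tfrac14\|g_f\|_I^2+C\big(tu/n+\mathrm{pen}(f)\big).$$
Sum the probabilities over $f$ and $\iota$, and note that $u/n\le r^2$.

(b) *The error of the first pass.* Let
$$Q=\sum_\psi\big(|\zeta_\psi^{(1)}|^2\wedge H|\zeta_\psi^{(1)}|\big).$$
We claim that on $F$, outside an event of probability $Ce^{-tu}$,
$$\omega Q\le Ctr^2. \tag{4.9}$$

Put $z_0=\sqrt{nh}/\omega=(\omega r^2)^{-1/2}\ge1$. Let $Z$ be a standard normal variable conditioned on $|Z|\le z_0$. The function $z\mapsto\log Ee^{zZ}$ is even and convex. Its second derivative is the variance of a normal law with mean $z$ and variance 1, conditioned on $[-z_0,z_0]$. For $|z|\le z_0$, this conditioned law has a density bounded by an absolute constant, so its variance is bounded below. By convexity,
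$$\log Ee^{zZ}\ge C^{-1}(z^2\wedge z_0|z|)\qquad\text{for all }z\in\mathbf R. \tag{4.10}$$

Take independent copies $Z_\psi$ of $Z$, independent of the data, and put $\phi=\eta\omega n^{-1/2}\sum_\psi Z_\psi\psi$. Then $\|\phi\|_\infty\le C\eta\le\epsilon_0$. For fixed $(Z_\psi)$, (2.2) gives
$$\tilde E_a\Big[1_F\exp\sum_\psi z_\psi Z_\psi\Big]\le C\exp\Big(C\eta^2\omega^2\sum_\psi Z_\psi^2\Big),\qquad z_\psi:=\eta\omega Nn^{-1/2}\zeta_\psi^{(1)}.$$
Integrate over $(Z_\psi)$. For small $\eta$, the right side becomes at most $Ce^{C\omega^2/h}=Ce^{Cu}$. On the left, use (4.10) together with
$$z_\psi^2\asymp n\omega^2|\zeta_\psi^{(1)}|^2,\qquad z_0|z_\psi|\asymp n\sqrt h\,|\zeta_\psi^{(1)}|\ge C^{-1}n\omega^2H|\zeta_\psi^{(1)}|.$$
We get $\tilde E_a[1_Fe^{n\omega^2Q/C}]\le Ce^{Cu}$. Markov's inequality and $u=n\omega r^2$ give (4.9).

(c) *The truncation term.* We have $|\int_I\psi m|\le H/2$. So $\xi_\psi$ lies between 0 and $\zeta_\psi^{(1)}$, satisfies $|\xi_\psi|\le2H$, and equals $\zeta_\psi^{(1)}$ unless $|\zeta_\psi^{(1)}|>H/2$. Hence
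$$\|\xi\|_I^2\le2Q,\qquad \sum_\psi|\xi_\psi-\zeta_\psi^{(1)}|\le2Q/H.$$
The coefficients of $g_f$ are $O(\sqrt h)$. Thus, for all $f$, the third term of (4.8) is at most $C\sqrt h\,Q/H\le C\omega Q$ in absolute value. By (4.9), this is at most $Ctr^2$.

(d) *The cross term.* We have $\|\xi\|_\infty\le C/\omega$. Since $2^j\ge\beta_n$, each $\psi$ is supported in $B/\sqrt n$ for a single block $B$. The first-pass weights of that block vanish after $\tau_B$, so $\xi_\psi$ is $\mathcal G_{\tau_B}$-measurable. We may therefore apply (2.2) with $\iota=2$ and $\phi=\pm\eta\omega\xi$. On $F$, outside an event of probability $Ce^{-tu}$,
$$\eta N\omega\,|\langle\xi,\zeta^{(2)}\rangle|\le Cn\omega^2\|\xi\|_I^2+tu.$$
With $\|\xi\|_I^2\le2Q$ and (4.9), this gives $|\langle\xi,\zeta^{(2)}\rangle|\le Ctr^2$. □

*Proof of Proposition 3.* – By Lemma 1 and Assumption A, the exceptional event of Lemma 5 has $P_a^{n,\nu}$-probability at most $Ce^{-\kappa tu_j}$. Also, $\|g_f\|_I\asymp\|f-a\|_I$.

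These probabilities sum over $j$ to at most $Ce^{-\kappa t}$. On $F$, outside the union of the exceptional events, every pair $(j,f)$ satisfies
$$\|f-a\|_I^2\le Ct\{\hat d_j(f)_++2^{-2js}+\mathrm{pen}(f)\}.$$
Apply this to the minimizing pair, and replace $t$ by a large constant multiple. This gives (3.2).

For (3.3), choose $j$ with $u_j\asymp u$, so that $2^{-2js}\asymp(u/n^2)^{2s/(4s+1)}$. Use the upper bound on $\hat d_j(f)$ from Lemma 5, again with a large multiple of $t$. □

*Proof of Theorem 1(i).* – Take $u=1$ in (3.3), and use the net of $\Sigma$ and (4.1). On $F$, we get $\hat\rho^2\le Ct\varphi_n^2$, and so $\hat\rho^2\le Ct(\rho_n^*)^2$, outside probability $e^{-t}$. With (3.2), this gives
$$P_a^{n,\nu}\big(F;\ \|T_n^*-a\|_I>Ct\rho_n^*\big)\le2e^{-t},\qquad t\ge1.$$
By Proposition 2(i), Lemma 1 and Assumption A, the event $F^c$ contributes at most $C_qn^{q/2}e^{-\beta_n/C}$ to the $q$-th moment. □

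*Proof of Theorem 1(ii).* – If $\log(e/\alpha)>n^{1/(2s+1)}$, then $\rho_n^*\le\varphi_n=\varphi_{n,\alpha}$. Otherwise, apply (3.3) to $a\in\Sigma_0$, with $t=1$, $u=\log(e/\alpha)$ and a nearest point of $\mathcal F_0$. On $F^c$, we have $\rho_n^*=n^{-1/2}\le\varphi_{n,\alpha}$. □

### 4.5. Proof of Theorem 1: lower bound

#### 4.5.1. Preliminaries

Put
$$u=\log(e/\alpha)\wedge n^{1/(2s+1)},\qquad h=(u/n^2)^{1/(4s+1)},\qquad \delta=\eta h^s=\eta\varphi_{n,\alpha},$$
where $\eta\in(0,1]$ is a small constant to be chosen. Then
$$n^2h\delta^4=\eta^4u,\qquad nh\delta^2\le\eta^2. \tag{4.11}$$

Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $\int\phi=0$. Place $k_n\asymp1/h$ disjoint intervals $[x_k,x_k+h)$ in $I_0$, and let $\phi_k=\phi((\cdot-x_k)/h)$. For $v\in\{-1,1\}^{k_n}$, set $f_v=\delta\sum_kv_k\phi_k$ and
$$a_v=a_0+f_v\quad\text{if }s>1,\qquad 1/a_v=1/a_0+f_v\quad\text{if }s\le1.$$

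We check that $a_v\in\Sigma$. First,
$$\|\Delta_y^{\lceil s\rceil}f_v\|_p\le C\delta\,(1\wedge|y|/h)^{\lceil s\rceil}\le C\eta|y|^s.$$
For $s\le1$, the formula $a_v=a_0/(1+a_0f_v)$ gives $|\Delta_ya_v|\le(1+C\delta)|\Delta_ya_0|+C|\Delta_yf_v|$. In both cases, B1 gives $a_v\in\Sigma$ for small $\eta$ and large $n$.

With $m_0=1/a_0$, we can write
$$m_v:=1/a_v=m_0+g_0+\sum_{k\ge1}v_kg_k.$$
Here $|g_0|\le C\delta^2$. For $k\ge1$, $|g_k|\le C\delta$ and $g_k$ vanishes outside $[x_k,x_k+h)$. Explicitly:

- if $s\le1$, then $g_0=0$ and $g_k=\delta\phi_k$;
- if $s>1$, then $g_k=-\delta\phi_k/(a_0^2-\delta^2\phi_k^2)$, and in this case $nh\ge1$.

Let $\bar P$ be the joint law of $v$ and the data, when $v$ is uniform and the data follow $\tilde P_{a_v}$. Put $\hat v_{k,i}=\bar E[v_k\mid\mathcal G_i]$. Let $\mathrm{KL}$ be the relative entropy of $\bar P$ with respect to $\tilde P_{a_0}$, both restricted to $\mathcal G_n$.

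LEMMA 6. – *With $C$ independent of $\eta$,*

(i) *$\bar E\hat v_{k,n}^2\le Cnh\delta^2$ for every $k$;*

(ii) *$\mathrm{KL}\le C(n^2h\delta^4+\delta^2)$.*

*Proof.* – We work with $Y$, and rescale all functions accordingly. Put $\vartheta=\delta^2h\sqrt n$ and $\varpi_k=g_k^2*\gamma$. Both the supremum and the integral of $\varpi_k$ are at most $C\vartheta$. By (4.2),
$$\bar E[\varpi_k(Y_i)\mid\mathcal G_l,v]\le C\vartheta\,(1+i-l)^{-1/2},\qquad 0\le l\le i. \tag{4.12}$$

(a) *One coordinate.* Fix $k$, and consider the martingale $M_i=\bar E[v_k\mid\mathcal G_i,(v_{k'})_{k'\ne k}]$, which starts at 0. Jensen's inequality gives $\hat v_{k,i}^2\le\bar E[M_i^2\mid\mathcal G_i]$.

Let $\pi_\pm=(1\pm M_{i-1})/2$. Let $p_\pm$ be the transition densities from $Y_{i-1}$ when $v_k=\pm1$, the other coordinates being fixed. By Bayes' formula,
$$M_i-M_{i-1}=2\pi_+\pi_-\frac{p_+-p_-}{\pi_+p_++\pi_-p_-}(Y_i).$$
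The conditional second moment of this increment is
$$4\pi_+^2\pi_-^2\int\frac{(p_+-p_-)^2}{\pi_+p_++\pi_-p_-}\le2\int(\sqrt{p_+}-\sqrt{p_-})^2\le C\varpi_k(Y_{i-1}),$$
by Lemma 4(i). With (4.12), we deduce that
$$\bar E(M_{l'}-M_l)^2\le C\vartheta\,(\sqrt{l'}-\sqrt l),\qquad l\le l'. \tag{4.13}$$
Taking $l=0$ and $l'=n$ proves (i).

(b) *A weighted bound.* We claim that, for all $i\le n$,
$$\bar E[\hat v_{k,i}^2\,\varpi_k(Y_i)]\le\bar E[M_i^2\,\varpi_k(Y_i)]\le C\vartheta^2. \tag{4.14}$$
Only the second inequality, for $i\ge1$, needs proof. Put $l_r=(i+1-2^r)_+$. Then $M_i$ is the sum of $M_{l_r}-M_{l_{r+1}}$ over the integers $r\ge0$ with $2^r\le i$. For these $r$,
$$\sqrt{l_r}-\sqrt{l_{r+1}}\le\sqrt i-\sqrt{l_{r+1}}\le2^{r+1}/\sqrt i.$$
Condition on $(\mathcal G_{l_r},v)$, and use (4.12) and (4.13):
$$\bar E\big[(M_{l_r}-M_{l_{r+1}})^2\varpi_k(Y_i)\big]\le C\vartheta^2\,(2^r/i)^{1/2}.$$
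The square roots of these bounds sum to at most $C\vartheta$. Minkowski's inequality gives (4.14).

(c) *The chain rule.* Under $\bar P$, the density of $Y_{i+1}$ given $\mathcal G_i$ is $\bar p_i(Y_i,\cdot)$, where $\bar p_i=\bar E[p^{m_v}\mid\mathcal G_i]$. Relative entropy is at most the $\chi^2$ divergence, so
$$\mathrm{KL}\le\sum_{i<n}\bar E\|\bar p_i-p^{m_0}\|_{m_0,Y_i}^2.$$
Write $g^v=\sum_{k\ge1}v_kg_k$. We split $p^{m_v}-p^{m_0}$ into a term linear in $g^v$ and a remainder.

If $nh\ge1$, the linear term is $\dot p^{m_0}[g^v]$. By Lemma 4(ii), and Lemma 4(i) applied to $g_0$, the remainder has norm at most $C\delta^2$. Its total contribution to KL is at most $Cn\delta^4\le Cn^2h\delta^4$.

If $nh<1$, then $s\le1$ and $g_0=0$. We write
$$(p^{m_v}-p^{m_0})(x,y)=q^{m_0}(x,y)g^v(y)+(q^{m_v}-q^{m_0})(x,y)\,m_v(y).$$
Since $\int\phi=0$, the rescaled $g^v$ has a compactly supported primitive bounded by $C\delta h\sqrt n$. By Lemma 4(iii), the remainder has norm at most $C\delta h\sqrt n$. Its total contribution is at most $C\delta^2(nh)^2\le C\delta^2$.

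In both cases, the posterior mean of the linear term is obtained by replacing $v_k$ with $\hat v_{k,i}$. The $g_k$, $k\ge1$, have disjoint supports. By Lemma 4(i) or (4.2), the squared norm of this posterior mean is therefore at most $C\sum_k\hat v_{k,i}^2\varpi_k(Y_i)$. By (4.14), its total contribution is at most $Cnk_n\vartheta^2\le Cn^2h\delta^4$. □

#### 4.5.2. Completion of proof

By Assumption A and Lemma 1, there is $\pi_0>0$ such that, for all $a\in\Sigma$ and all events $E\subset D$,
$$P_a^{n,\nu}(E)\ge1-\bar\alpha\quad\Longrightarrow\quad\tilde P_a(E)\ge\pi_0. \tag{4.15}$$
In particular, $\bar P(D)\ge\pi_0$.

(a) We show that, for small $\eta$ and large $n$, every $E\in\mathcal G_n$ with $E\subset D$ satisfies
$$P_{a_0}^{n,\nu}(E)\ge1-\alpha\quad\Longrightarrow\quad\bar P(E)\ge\pi_0/2. \tag{4.16}$$
Lemma 6 and (4.11) give $\mathrm{KL}\le C\eta^4u+o(1)$, uniformly in $\alpha$. Lemma 1 gives $\tilde P_{a_0}(D\setminus E)\le Ce^{-\kappa u}$. By the data processing inequality,
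$$\bar P(D\setminus E)\,\log\frac1{\tilde P_{a_0}(D\setminus E)}\le\mathrm{KL}+\log2.$$
If $u$ exceeds a sufficiently large constant $u_*$, and $\eta$ is small, it follows that
$$\bar P(D\setminus E)\le\frac{C\eta^4u+1}{\kappa u/2}\le\pi_0/2.$$
If $u\le u_*$, Pinsker's inequality and (4.15) give $\bar P(E)\ge\pi_0-\sqrt{\mathrm{KL}/2}$. This is at least $\pi_0/2$ after decreasing $\eta$. So (4.16) holds.

(b) Let $E\in\mathcal G_n$ satisfy $E\subset D$ and $\bar P(E)\ge\pi_0/2$. We show that every estimator $T$ satisfies
$$\max_vE_{a_v}^{n,\nu}\big\{1_E\|T-a_v\|_I^2\big\}\ge C^{-1}\delta^2. \tag{4.17}$$
Let $\check v$ minimize $\|T-a_{v'}\|_I$ over $v'$. Let $\mathcal H$ be the proportion of indices $k$ with $\check v_k\ne v_k$. Then
$$\|T-a_v\|_I^2\ge\tfrac14\|a_{\check v}-a_v\|_I^2\ge C^{-1}\delta^2\mathcal H.$$
Also, $\bar P(\check v_k\ne v_k\mid\mathcal G_n)\ge(1-|\hat v_{k,n}|)/2$. By Lemma 6(i) and (4.11),
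$$\bar E[1_E\mathcal H]\ge\pi_0/4-C\eta\ge\pi_0/8$$
for small $\eta$, which we now fix. Since $\mathcal H\le1$, we have $\bar P(E;\ \mathcal H\ge\pi_0/16)\ge\pi_0/16$. So, for some $v$,
$$\tilde P_{a_v}\big(E;\ \|T-a_v\|_I^2\ge C^{-1}\delta^2\big)\ge\pi_0/16.$$
Lemma 1 and the inclusion $E\subset D$ give (4.17).

(c) Given $\rho$, take $E=D\cap\{\rho\le\chi_{n,\alpha}(\rho)\}$. By right continuity of distribution functions, $P_a^{n,\nu}(E)\ge1-\alpha$ for all $a\in\Sigma_0$. By (4.16) and (4.17),
$$\mathbf R_n(T,\rho)\ge C^{-1}\delta^2/\chi_{n,\alpha}(\rho)^2,$$
which is (iii).

Finally, B2 gives $\varepsilon_n(\Sigma_0)\le Cn^{-2s/(4s+1)}\le C\varphi_{n,\alpha}$. The last assertion of Theorem 1 now follows from (i)–(iii). □

### 4.6. Proof of Theorem 2

The entropy bound of Section 4.1.1 gives $\varepsilon_n(\Sigma_0)\le Cn^{-s'/(2s'+1)}$, and B1 holds with $a_0\equiv1$. In view of Theorem 1, it remains to prove its part (iii) with $n^{-s'/(2s'+1)}$ in place of $\varphi_{n,\alpha}$.

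Take $h=n^{-1/(2s'+1)}$, $\delta=\eta h^{s'}$ and $a_v=1+f_v$. For small $\eta$, all the $a_v$ belong to $\Sigma_0$. The proof of Lemma 6(i) applies unchanged, and $nh\delta^2=\eta^2$. The event $E=D\cap\{\rho\le\chi_{n,\alpha}(\rho)\}$ has $\bar P(E)\ge\pi_0$, by (4.15) applied to each $a_v$. Step (b) of Section 4.5.2 then gives (4.17), and the bound follows. □

### 4.7. Proof of Theorem 3

(i) Use (3.1) with $\mathcal F=\mathcal F_0$. Reject when $F$ occurs and $\hat\rho>C'\varphi_{n,\alpha}$. By (3.3), this test has level $\alpha$ if $C'$ is large.

Let $a\in\mathcal W(C_\beta\varphi_{n,\alpha})$. Since $\hat f\in\Sigma_0$, acceptance on $F$ implies $\|\hat f-a\|_I\ge(C_\beta/C')\hat\rho$. By (3.2), this has probability at most $\beta/2$ if $C_\beta$ is large. Moreover, $P_a^{n,\nu}(F^c)\to0$ uniformly in $a$.

(ii) Use the family $(a_v)$ of Section 4.5.1. Let $E$ be the intersection of $D$ with the acceptance region. By (4.16), $\bar P(E)\ge\pi_0/2$.

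Choose $c_1>0$ so small that two functions $a_v,a_{v'}$ in a common ball of radius $2c_1\delta$ have $v_k\ne v_k'$ for at most $k_n/4$ indices. By Hoeffding's inequality, such a ball contains a proportion at most $e^{-k_n/8}$ of the family. By B2, $\Sigma_0$ is covered by $\exp(Ch^{-1/2})$ balls of radius $c_1\delta$. Since $k_n\asymp1/h$, the proportion of $v$ with $a_v\notin\mathcal W(c_1\delta)$ tends to zero.

Hence some $a_v\in\mathcal W(c_1\delta)$ has $\tilde P_{a_v}(E)\ge\pi_0/4$. Lemma 1 completes the proof. □

## Appendix A. Proof of Lemma 4

Products of kernels denote composition with respect to Lebesgue measure, unless the variables are displayed or the product is under a square root. As a kernel, $\gamma_t$ means $\gamma_t(x-y)$.

(a) *Gaussian bounds.* Let $f$ be analytic off $(-\infty,0]$. Suppose that $|f(\lambda)|\le|\lambda|^{\mu-1}e^{-\eta|\lambda|^{1/2}d}$ for $|\arg\lambda|\le3\pi/4$, where $\mu,\eta>0$ and $d\ge0$. Moving the contour to $\Gamma_R$, with $R=t^{-1}\vee(\eta d/2t)^2$, gives
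$$\Big|\int_{\Gamma_1}e^{\lambda t}f(\lambda)\,d\lambda\Big|\le C_\mu t^{-\mu}e^{-\eta^2d^2/(8t)}. \tag{A.1}$$
We have $q_t=(2\pi\mathrm i)^{-1}\int_{\Gamma_1}e^{\lambda t}G_\lambda\,d\lambda$. So $q_t(x,y)$ is analytic in $t>0$. By Lemma 2 and (A.1), for $K$ large enough,
$$|\partial_{t'}^kq_{t'}|\le Ct^{-k}\gamma_{Kt}\quad(k=0,1,2,\ |t'-t|\le t/2),\qquad |\partial_yq_t|\le Ct^{-1/2}\gamma_{Kt}. \tag{A.2}$$

For small $\|g\|_\infty$, the resolvent kernel associated with $m+g$ is $\sum_{k\ge0}(-\lambda)^kG_\lambda(gG_\lambda)^k$. By Lemma 2, its $k$-th term is at most
$$C(C\|g\|_\infty)^k|\lambda|^{-1/2}e^{-\eta_0|\lambda|^{1/2}|x-y|/2}$$
in modulus. By (A.1), $q_t^{m+g}=\sum_kq_t^{(k)}$, where $q_t^{(k)}$ is homogeneous of degree $k$ in $g$ and $|q_t^{(k)}|\le C(C\|g\|_\infty)^k\gamma_{Kt}$.

The lower bound in (4.2) gives $\gamma_{Kt}\le Cq_{K^2t}$. Multiplying the series by $(m+g)(y)$, we obtain
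$$p_t^{m+g}=\sum_{k\ge0}p_t^{(k)},\qquad p_t^{(0)}=p_t,\qquad |p_t^{(k)}|\le(C\|g\|_\infty)^k\,p_{K^2t}\quad(k\ge1). \tag{A.3}$$
We define
$$\dot p^m[g](x,y)=p_1^{(1)}(x,y)=q_1^{(1)}(x,y)m(y)+q_1(x,y)g(y).$$

The linear term is $q_t^{(1)}(x,y)=\int\mathcal K_t(x,y;z)g(z)\,dz$, where $\mathcal K_t$ is the inverse Laplace transform of $-\lambda G_\lambda(x,z)G_\lambda(z,y)$. Lemma 2 and (A.1) give
$$|\mathcal K_t|+t^{1/2}|\partial_z\mathcal K_t|\le C\gamma_{Kt}(x-z)\gamma_{Kt}(z-y)\le Cq_{K^2t}(x,z)\,q_{K^2t}(z,y). \tag{A.4}$$
By (A.2), the same bound holds with $q_t(x,z)q_t(z,y)$ in place of $\mathcal K_t$. The constant $K$ is now fixed.

These bounds do not yet control the norm $\|\cdot\|_{m,x}$, because $p_{K^2}^2/p_1$ need not be integrable. We shall reduce the time factor $K^2$ to one close to 1.

(b) *Comparison of nearby times.* We claim that there is $\eta_1>0$ such that
$$p_{t'}\le C\sqrt{p_t\,\gamma_{Kt}}\qquad\text{for }t\le t'\le(1+\eta_1)t. \tag{A.5}$$
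We start from Glaeser's argument for nonnegative functions [17]. Since $p_{t\pm\tau}\ge0$, Taylor's formula and (A.2) give
$$|\partial_tp_t|\le p_t/\tau+C\tau t^{-2}\gamma_{Kt},\qquad 0<\tau\le t/2.$$
Choose $\tau$ to be a small constant times $t\sqrt{p_t/\gamma_{Kt}}$. Then $|\partial_tp_t|\le Ct^{-1}\sqrt{p_t\gamma_{Kt}}$.

Now $\partial_t^kP_t=(-AP_{t/k})^k$. Apply the last bound to each of the $k$ factors, and use the Cauchy–Schwarz inequality in the intermediate variables:
$$|\partial_t^kp_t|\le(Ck/t)^k\sqrt{p_t\gamma_{Kt}}.$$
Since $k^k\le e^kk!$, summing the Taylor series in time proves (A.5). The same inequality holds for $q$.

Fix an integer $M\ge2$ such that $t_1:=1+2K^2/M$ satisfies $t_1^2\le1+\eta_1$.

(c) *Proof of (ii).* Let $1\le t\le t_1$ and $k\ge1$. Write the Chapman–Kolmogorov equation for $p_t^{m+g}$ with $Mk$ equal steps, and identify the terms of degree $k$:
$$p_t^{(k)}=\sum_{k_1+\dots+k_{Mk}=k}p_{t/(Mk)}^{(k_1)}\cdots p_{t/(Mk)}^{(k_{Mk})}.$$
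There are at most $2^{(M+1)k}$ terms. In each of them, at most $k$ indices are nonzero. By (A.3), each term is bounded by $(C\|g\|_\infty)^kp_{t'}$ for some $t'$ with $t\le t'\le t(1+K^2/M)\le1+\eta_1$. By (A.5),
$$|p_t^{(k)}|\le(C\|g\|_\infty)^k\sqrt{p_1\gamma}.$$
Let $\|g\|_\infty\le\epsilon_1$, with $\epsilon_1$ small. Summing over $k\ge2$ at $t=1$ proves (ii). Summing over all $k$, with (A.5) for $k=0$, gives
$$p_t^{m+g}\le C\sqrt{p_1^m\gamma},\qquad 1\le t\le t_1. \tag{A.6}$$

(d) *The linear term.* Put $\tau=1/M$, and write
$$q_1^{m+g}=q_\tau^{m+g}(m+g)\,q_\tau^{m+g}\cdots(m+g)\,q_\tau^{m+g}$$
with $M$ kernels. A term of degree one arises in one of two ways. Either one kernel is replaced by $q_\tau^{(1)}$, or one product $q_\tau mq_\tau$ is replaced by $q_\tau gq_\tau$. Apply (A.4) and the sentence following it, and integrate out the remaining factors. This gives $q_1^{(1)}(x,y)=\int\mathcal K(x,y;z)g(z)\,dz$, where
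$$|\mathcal K|+|\partial_z\mathcal K|\le C\sum_{(r,r')}q_r(x,z)\,q_{r'}(z,y). \tag{A.7}$$
The sum has $2M-1$ terms, each with $r,r'\ge\tau$ and $1\le r+r'\le t_1$.

(e) *Proof of (i).* For a pair in (A.7), put $\bar r=r/(r+r')$. By (A.5),
$$q_r(x,z)\,q_{r'}(z,y)\le C\big\{q_{\bar r}(x,z)\,q_{1-\bar r}(z,y)\big\}^{1/2}\big\{\gamma(x-z)\,\gamma(z-y)\big\}^{1/2}.$$
The Cauchy–Schwarz inequality in $z$ gives
$$q_1^{(1)}(x,y)^2\le Cq_1(x,y)\int\gamma(x-z)\,g(z)^2\,\gamma(z-y)\,dz.$$
Divide by $p_1(x,y)$ and integrate in $y$. The other term of $\dot p^m[g]$, namely $q_1(x,y)g(y)$, is bounded directly by (4.2). This proves the first assertion of (i).

For the second, note that $m+\theta g\in\Sigma_c$ for $0\le\theta\le1$. Pointwise in $(x,y)$,
$$\sqrt{p^{m+g}}-\sqrt{p^m}=\frac12\int_0^1\frac{\dot p^{m+\theta g}[g]}{\sqrt{p^{m+\theta g}}}\,d\theta.$$
Apply Minkowski's inequality and the first assertion.

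(f) *Proof of (iii).* Use (A.7) at the base point $m+\theta g$, and integrate by parts in $z$. With (A.6), this gives
$$\big|\partial_\theta q_1^{m+\theta g}\big|\le C\|\Psi\|_\infty\sum_{(r,r')}q_{r+r'}^{m+\theta g}\le C\|\Psi\|_\infty\sqrt{p_1^m\gamma}.$$
Integrating over $\theta\in[0,1]$ proves (iii). □

## REFERENCES

[1] Acharya J., Canonne C.L., Liu Y., Sun Z., Tyagi H., Interactive inference under information constraints, arXiv:2007.10976, 2020.

[2] Aronow P.M., Lopatto P., Adaptive confidence sets for binary regression without design smoothness, arXiv:2608.01309, 2026.

[3] Aronson D.G., Bounds for the fundamental solution of a parabolic equation, Bull. Amer. Math. Soc. 73 (1967) 890–896.

[4] Auscher P., McIntosh A., Tchamitchian P., Heat kernels of second order complex elliptic operators and applications, J. Funct. Anal. 152 (1998) 22–73.

[5] Bahouri H., Chemin J.-Y., Danchin R., Fourier Analysis and Nonlinear Partial Differential Equations, Springer, 2011.

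[6] Baraud Y., Confidence balls in Gaussian regression, Ann. Statist. 32 (2004) 528–551.

[7] Brutsche J., Riepl L., Sharp adaptive nonparametric testing for constant volatility, arXiv:2604.25668, 2026.

[8] Bubeck S., Chen S., Li J., Entanglement is necessary for optimal quantum property testing, arXiv:2004.07869, 2020.

[9] Bull A.D., Semimartingale detection and goodness-of-fit tests, Ann. Statist. 45 (2017) 1254–1283.

[10] Bull A.D., Nickl R., Adaptive confidence sets in $L^2$, Probab. Theory Related Fields 156 (2013) 889–919.

[11] Cai T.T., Low M.G., Adaptive confidence balls, Ann. Statist. 34 (2006) 202–228.

[12] Chorowski J., Nonparametric volatility estimation in scalar diffusions: optimality across observation frequencies, Bernoulli 24 (2018) 2934–2990.

[13] Dette H., Podolskij M., Testing the parametric form of the volatility in continuous time diffusion models – a stochastic process approach, J. Econometrics 143 (2008) 56–73.

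[14] DeVore R.A., Lorentz G.G., Constructive Approximation, Springer, 1993.

[15] Edmunds D.E., Triebel H., Function Spaces, Entropy Numbers, Differential Operators, Cambridge University Press, 1996.

[16] Florens-Zmirou D., On estimating the diffusion coefficient from discrete observations, J. Appl. Probab. 30 (1993) 790–804.

[17] Glaeser G., Racine carrée d'une fonction différentiable, Ann. Inst. Fourier 13 (1963) 203–210.

[18] Hoffmann M., On estimating the diffusion coefficient: parametric versus nonparametric, Ann. Inst. H. Poincaré Probab. Statist. 37 (2001) 339–372.

[19] Hoffmann M., Lepski O., Random rates in anisotropic regression, Ann. Statist. 30 (2002) 325–396.

[20] Ingster Yu.I., Suslina I.A., Nonparametric Goodness-of-Fit Testing Under Gaussian Models, Springer, 2003.

[21] Lejay A., Pigato P., Statistical estimation of the oscillating Brownian motion, Bernoulli 24 (2018) 3568–3602.

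[22] Lepski O.V., How to improve the accuracy of estimation, Math. Methods Statist. 8 (1999) 441–486.

[23] de la Peña V.H., Klass M.J., Lai T.L., Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws, Ann. Probab. 32 (2004) 1902–1933.

[24] Revuz D., Yor M., Continuous Martingales and Brownian Motion, 3rd edn., Springer, 1999.

[25] Robins J., van der Vaart A., Adaptive nonparametric confidence sets, Ann. Statist. 34 (2006) 229–253.
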